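# Logarithmic and Iterated-Logarithmic Block Lengths for Decentralized Secure Aggregation with Groupwise Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized secure aggregation with groupwise keys, every $G$ of $K$ users share an independent key. Each user must learn the sum of the inputs and nothing more, even with the help of $T$ others. The optimal key rate depends on $K$ and $T$ only through the number $n=K-T-1$ of honest users. This paper asks whether the block length can be independent of $K$ as well. We fix $n$, $G$ and the field, require perfect security and the optimal communication rate, and let $K$ grow.

At the optimal key rate, the shortest block length among all schemes is $\Theta(\log K)$ for $2\le G\le n-2$, and one symbol for $G=n$. For $G=n-1$, the shortest linear scheme has length $\Theta(\log^{(G-1)}K)$, the logarithm iterated $G-1$ times. More generally, every linear scheme of key rate $R<1$ needs blocks of $(1-o(1))R^{-1}\log^{(G-1)}K$ bits. For $G\ge3$, this bound is attained within a factor $1+\epsilon$ once $n$ is large enough. Thus linear schemes of bounded length need keys at least as long as the input. For $G\le3$, we prove this last statement for nonlinear schemes too. All our schemes are explicit.

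## I. Introduction

Federated learning trains a model by repeatedly adding updates that users compute from private data [1]. Because one update can expose the data behind it, secure aggregation (SA) protocols are used to release only the total [2].

Information-theoretic SA asks what perfect security costs in communication and in secret keys. Zhao and Sun [3] answered this for a central server. Zhang *et al.* [4] treated decentralized secure aggregation (DSA), where users broadcast and all of them decode. Other work covers dropouts [5], hierarchical networks [6] and interaction [7].

Groupwise keys avoid a trusted dealer, since each set of $G$ users can agree on its own key. Li *et al.* [8], building on [3], determined the capacity of DSA with such keys. With $n=K-T-1$ and $2\le G\le n$, the optimal communication rate is $1$, and the optimal rate of each key is

$$R^*=\frac{n-1}{\binom nG}. \tag{1}$$

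Their scheme uses inputs of $K!\binom nG$ symbols and random coefficients from a sufficiently large field. For pairwise keys in the centralized model, Yi *et al.* [9] gave an explicit optimal scheme with $K-T$ input symbols over any field of size at least $K$. They list explicit small-field constructions as an open problem for several models, including those of [3] and [8].

Formula (1) says that users can be added at no cost in key rate, even if the collusion threshold rises with each of them. The known codes, however, grow with $K$. We ask whether they have to: *with the number of honest users fixed, how long must the input block be as the population grows?* The answer is a logarithm for most group sizes, but it can be an iterated logarithm whose depth is set by the group size.

The closest lower bounds that we know concern alphabet sizes in threshold secret sharing [10], [11] and resilient functions [12], [13]. Our bound for $G=2$ is essentially the classical one for resilient functions. For $G\ge3$, the keys hidden from a coalition form a clique of a hypergraph rather than an arbitrary set of a given size, and the problem becomes one in Ramsey theory. We use the theorems of Erdős and Rado [14], [15] and the shift-graph colorings of [16], [17]. The same combinatorics is familiar from distributed graph coloring [18].

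### A. Summary of Contributions

- We give an explicit capacity-achieving scheme for every feasible $G$, with $G\binom nG$ input symbols over any field of size at least $K$. For fixed $n$ and $G\le n-2$, its logarithmic length is order-optimal among all schemes.
- For $G=n-1$, we achieve capacity with length $O(\log^{(G-1)}K)$, which is order-optimal among linear schemes.
- We prove an iterated-logarithm lower bound for linear schemes at every key rate below one. For $G\ge3$, its leading constant is sharp as $n\to\infty$.
- For $G\le 3$, we show that nonlinear schemes also need unbounded length at every key rate below one.

*Paper Organization.* Section II gives the model and Section III the results. Section IV constructs the schemes, Section V proves the lower bounds, and Section VI concludes.

*Notation.* We write $[m]=\{1,\dots,m\}$, and $\binom{\mathcal A}{r}$ for the family of $r$-subsets of $\mathcal A$. A set of users as a subscript of $W$, $X$, $Z$ or $N$ denotes a tuple. Logarithms are binary unless a base is shown, with $\log^{(0)}x=x$ and $\log^{(r+1)}x=\log\log^{(r)}x$. Asymptotic notation refers to $K\to\infty$ with $q$, $n$, $G$ and the key rate fixed.

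## II. Problem Statement

We use the model of [8]. User $k\in[K]$ has an input $W_k\in\mathbb F_q^L$. Each group $\mathcal G\in\binom{[K]}G$ has a key $S_{\mathcal G}\in\mathbb F_q^{L_S}$, and user $k$ stores $Z_k=(S_{\mathcal G})_{\mathcal G\ni k}$. All inputs and keys are independent and uniform. User $k$ broadcasts $X_k\in\mathbb F_q^{L_X}$, a deterministic function of $(W_k,Z_k)$. We require

$$\text{[Recovery]}\qquad H\Big(\sum_iW_i\ \Big|\ X_{[K]\setminus\{k\}},W_k,Z_k\Big)=0,\qquad k\in[K]. \tag{2}$$

**Security model.** A user and at most $T$ partners form a coalition $\mathcal C$. Its complement $\mathcal U$ is an *honest set*. For every coalition we require

$$\text{[Security]}\qquad I\Big(X_{\mathcal U};W_{\mathcal U}\ \Big|\ \sum_iW_i,W_{\mathcal C},Z_{\mathcal C}\Big)=0. \tag{3}$$

The key $S_{\mathcal G}$ is *inside* $\mathcal U$ if $\mathcal G\subseteq\mathcal U$. The coalition knows exactly the other keys. The smallest honest sets have $n=K-T-1$ users. We assume the feasibility condition $2\le G\le n$ of [8].

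**Performance metrics.** Throughout, schemes have the optimal communication rate, so $L_X=L$. For $R\ge R^*$, let $L^*(K,R)$ be the least $L\ge1$ for which a scheme with $L_S\le RL$ exists. Let $L_{\rm lin}(K,R)$ be the same minimum over schemes with $\mathbb F_q$-linear encoders. A linear scheme of length $L$ over $\mathbb F_{q^d}$ is a linear scheme of length $dL$ over $\mathbb F_q$.

**Masking schemes.** A masking scheme has the form

$$X_k=W_k+N_k(Z_k),\qquad \sum_kN_k=0, \tag{4}$$

and so satisfies (2). Lemma 3 will show that this form loses no generality. Let $\mathcal D_{\mathcal U}$ be the space of tuples in $(\mathbb F_q^L)^{\mathcal U}$ with sum zero. For linear masks, let $\mathcal V_{\mathcal U}\subseteq\mathcal D_{\mathcal U}$ be the space of values of $N_{\mathcal U}$ when all keys not inside $\mathcal U$ are zero.

**Lemma 1.** *A masking scheme is secure if and only if, for every honest set $\mathcal U$ and every value of the keys not inside it, $N_{\mathcal U}$ is uniform on a coset of $\mathcal D_{\mathcal U}$. For linear masks, this holds if and only if $\mathcal V_{\mathcal U}=\mathcal D_{\mathcal U}$ for every $n$-set $\mathcal U$.*

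*Proof.* Fix the coalition's inputs and keys. Then $N_{\mathcal C}$ is fixed, so $N_{\mathcal U}$ lies in one coset of $\mathcal D_{\mathcal U}$. Condition (3) says that the law of $w+N_{\mathcal U}$ is the same for all input tuples $w$ with a given sum. Equivalently, the law of $N_{\mathcal U}$ is invariant under translation by $\mathcal D_{\mathcal U}$.

Linear masks are uniform on a coset of $\mathcal V_{\mathcal U}$. Also, $\mathcal D_{\mathcal U}$ is spanned by tuples supported on two users. Hence, if $\mathcal V_{\mathcal U}=\mathcal D_{\mathcal U}$ for all sets of some size at least two, the same holds for all larger sets. ∎

We say that users $i,j\in\mathcal U$ are *joined along* a vector $\mathbf h$ if $\mathcal V_{\mathcal U}$ contains the tuple with $\mathbf h$ at $i$, $-\mathbf h$ at $j$, and zeros elsewhere. This relation is transitive, and the vectors along which two users are joined form a subspace. A linear scheme is secure exactly when every two honest users are joined along every vector. A group can join two of its members along $\mathbf h$ with one key symbol $s$: one adds $s\mathbf h$ and the other subtracts it.

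## III. Main Results

**Theorem 1 (Block length at capacity).** *For all $q$ and $2\le G\le n<K$,*

$$L_{\rm lin}(K,R^*)\le G\binom nG\lceil\log_qK\rceil. \tag{5}$$

*For fixed $q$, $n$ and $G$, the following hold.*

1. *If $G\le n-2$, or if $(G,n)=(2,3)$, then $L^*(K,R^*)$ and $L_{\rm lin}(K,R^*)$ are both $\Theta(\log K)$.*
2. *If $G=n-1$, then $L_{\rm lin}(K,R^*)=\Theta(\log^{(G-1)}K)$.*
3. *If $G=n$, then $L^*(K,R^*)=L_{\rm lin}(K,R^*)=1$.*

**Theorem 2 (Linear schemes at any key rate).** *Fix $q$, $2\le G<n$ and $R\ge R^*$.*

1. *If $R\ge1$, then $L_{\rm lin}(K,R)\le2$ for every $K$.*
2. *If $R<1$, then*
$$L_{\rm lin}(K,R)\log q\ \ge\ (1-o(1))\,\frac{\log^{(G-1)}K}{R}. \tag{6}$$
3. *If $G/(G+1)\le R<1$, or if $G=2$ and $R<1$, then $L_{\rm lin}(K,R)=\Theta(\log^{(G-1)}K)$.*
4. *For every $G\ge3$, $R\in(0,1)$ and $\epsilon>0$, there is an $n_0$ such that, for each $n\ge n_0$ and all sufficiently large $K$,*
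$$L_{\rm lin}(K,R)\log q\ \le\ (1+\epsilon)\,\frac{\log^{(G-1)}K}{R}.$$

**Theorem 3 (Nonlinear schemes).** *Fix $q$, $G\in\{2,3\}$, $n>G$ and $R^*\le R<1$. Then $L^*(K,R)\to\infty$. For $G=2$, the bound (6) holds for $L^*(K,R)$.*

The theorems have the following implications.

*1) Cost of a bounded block length.* Let $G<n$. One block length serves all populations if and only if $R\ge1$. This holds among linear schemes for every $G$, and among all schemes for $G\le3$. For example, with $n=10$ and $G=3$, the optimal key rate is $3/40$ for every $K$, but any family of schemes of bounded length eventually needs key rate $1$.

*2) Impact of the group size.* At capacity, the keys that a user shares exclusively with a fixed set of $n-2$ others have total rate $G(n-G)/n$. When this exceeds one, the code must treat all users outside that set differently, which costs order $\log K$ symbols. For $G=n-1$ it is below one. It then suffices to color the $(G-1)$-sets of users with no monochromatic $G$-set.

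*3) Centralized aggregation.* Our proofs use the model only through Lemmas 1 and 3. Both hold, with the same proofs, when a server without keys decodes the sum. The theorems therefore apply to the model of [3], with $n=K-T$.

## IV. Achievable Schemes

### A. Motivating Examples

**Example 1** ($G=3$, $n=4$, $R=1$). Work over a field $\mathbb F$ with an element $\theta\ne0,1$. Each group $\{a<b<c\}$ has one key symbol $s$, and its members add $(\theta-1)s$, $s$ and $-\theta s$, in that order.

Name any four honest users $1,2,3,4$ in increasing order. The group omitting $i$ and the group omitting $i+1$ differ in one position. Giving their keys opposite values therefore joins $i$ and $i+1$. By Lemma 1, the scheme is secure for every $K$.

Four key symbols are used here to cover three dimensions, so one combination is wasted. If the key of the group omitting $i$ equals $\kappa_it$, where $(\kappa_1,\dots,\kappa_4)=(1,\theta-1,-\theta,1)$, then all four masks vanish. ◊

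**Example 2** ($G=3$, $n=4$, $R^*=3/4$). We run Example 1 on three input symbols, with key symbols $s_1,s_2,s_3$. The three wasted combinations will protect a fourth input symbol.

Give the users distinct labels of $\lceil\log K\rceil$ bits, and let $\gamma_{ab}$ be the first position at which the labels of $a$ and $b$ differ. No triangle is monochromatic, since three bits cannot be pairwise different. Regard the positions as distinct elements of a field $\mathbb F_0\supseteq\mathbb F_q$, and let $\mathbb F=\mathbb F_0(\theta)$ be a quadratic extension.

In the fourth coordinate, the group $\{a<b<c\}$ lets $a$ add $s_1+\gamma_{bc}s_2$, lets $c$ add $\gamma_{ab}s_3$, and lets $b$ subtract both terms.

Set the key of the group omitting $i$ to $\kappa_i(t_1,t_2,t_3)$. The first three coordinates of the masks vanish. In the fourth, $t_1$ contributes $(0,\theta,-\theta,0)t_1$, and users 1 and 4 receive

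$$\big[\theta(\gamma_{34}-\gamma_{24})+(\gamma_{23}-\gamma_{34})\big]t_2\quad\text{and}\quad\big[\theta(\gamma_{13}-\gamma_{12})+(\gamma_{23}-\gamma_{13})\big]t_3 .$$

Either bracket could vanish only on a monochromatic triangle. So the fourth coordinate takes every zero-sum value, and the scheme is secure. It achieves capacity with $O(\log\log K)$ input bits. ◊

### B. Capacity-Achieving Scheme for Arbitrary $K$, $T$ and $G$

Let $\mathbb F$ be an extension of $\mathbb F_q$ containing distinct elements $\alpha_1,\dots,\alpha_K$, and put $d=n-G+1$. Define

$$\mathbf x_k=(1,\alpha_k,\dots,\alpha_k^{n-1}),\qquad \mathbf y_k=(1,\alpha_k,\dots,\alpha_k^{d-1}),\qquad \mathbf p_{\mathcal B}=\bigwedge_{k\in\mathcal B}\mathbf x_k ,$$

where $\mathcal B\in\binom{[K]}{G-1}$ and the exterior product is taken in increasing order. The input space is $\Lambda^{G-1}(\mathbb F^n)\otimes\mathbb F^d$, of dimension $\binom n{G-1}d=G\binom nG$.

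For each member $j$ of a group $\mathcal G$, write $\mathcal B=\mathcal G\setminus\{j\}$. The group spends

- $d$ key symbols to join $j$ and $\min\mathcal B$ along all of $\mathbf p_{\mathcal B}\otimes\mathbb F^d$, and
- $G-2$ key symbols to join $\min\mathcal B$ to each other member of $\mathcal B$ along $\mathbf p_{\mathcal B}\otimes\mathbf y_j$.

Each key has $G(d+G-2)=G(n-1)$ symbols, so the key rate is $R^*$.

For security, fix an $n$-set $\mathcal U$ and a $(G-1)$-set $\mathcal B\subset\mathcal U$. The $d$ vectors $\mathbf y_j$ with $j\in\mathcal U\setminus\mathcal B$ form a basis of $\mathbb F^d$. Hence every user of $\mathcal U$, in $\mathcal B$ or not, is joined to $\min\mathcal B$ along all of $\mathbf p_{\mathcal B}\otimes\mathbb F^d$.

The vectors $\mathbf x_k$ with $k\in\mathcal U$ form a basis of $\mathbb F^n$, so the $\mathbf p_{\mathcal B}$ with $\mathcal B\subset\mathcal U$ form a basis of $\Lambda^{G-1}(\mathbb F^n)$. Thus any two users of $\mathcal U$ are joined along every vector. This proves (5).

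When $G=n$, take $L=1$ and let each group join its first member to the other $n-1$. This proves Theorem 1(3).

### C. Capacity-Achieving Scheme for $G=n-1$

We need the standard coloring of [16], [17].

**Lemma 2.** *Put $C_1=K$ and $C_{r+1}=2\lceil\log C_r\rceil$, so that $\log C_r=\log^{(r)}K+O(1)$ for fixed $r$. There is a coloring $\gamma_r$ of $\binom{[K]}r$ with $C_r$ colors such that $\gamma_r(v_1,\dots,v_r)\ne\gamma_r(v_2,\dots,v_{r+1})$ whenever $v_1<\dots<v_{r+1}$. In particular, no $(r+1)$-set is monochromatic.*

*Proof.* Let $\gamma_1(v)=v$. Write the colors of $\gamma_r$ as bit strings. Define $\gamma_{r+1}(v_1,\dots,v_{r+1})$ to be the first position where $\gamma_r(v_1,\dots,v_r)$ and $\gamma_r(v_2,\dots,v_{r+1})$ differ, together with the bit of the former at that position. If $(v_1,\dots,v_{r+1})$ and $(v_2,\dots,v_{r+2})$ record the same position, they record different bits. ∎

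Let $G=n-1\ge3$. Regard $\gamma=\gamma_{G-1}$ as taking values in the smallest extension $\mathbb F_0$ of $\mathbb F_q$ with at least $C_{G-1}$ elements. Let $\mathbb F=\mathbb F_0(\theta)$ have degree $G-1$ over $\mathbb F_0$. Define

$$(\sigma_0,\sigma_1,\dots,\sigma_n)=(0,1,\theta,\dots,\theta^{G-2},0,1),\qquad \kappa_i=\sigma_i-\sigma_{i-1},$$

$$a_1=1,\qquad a_g=\frac{a_{g-1}\sigma_{g-1}}{\sigma_g-1}\quad(2\le g\le G). \tag{7}$$

The $a_g$ are well defined and nonzero. Induction gives $a_1+\dots+a_g=a_g\sigma_g$, so $a_1+\dots+a_G=0$.

Inputs lie in $\mathbb F^{G+1}$ and keys in $\mathbb F^G$, so the key rate is $G/(G+1)=R^*$. A group $\mathcal G=\{v_1<\dots<v_G\}$ with key $\mathbf s=(s_1,\dots,s_G)$ acts as follows. In the first $G$ coordinates, $v_g$ adds $a_g\mathbf s$. In the last coordinate:

- for $g\le G-2$, user $v_g$ adds $s_g$ and $v_{g+1}$ subtracts it;
- $v_1$ adds $\gamma(\mathcal G\setminus\{v_1\})s_{G-1}$ and $v_2$ subtracts it;
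- $v_G$ adds $\gamma(\mathcal G\setminus\{v_G\})s_G$ and $v_{G-1}$ subtracts it.

To prove security, fix $\mathcal U=\{u_1<\dots<u_n\}$. Let $\mathbf s^{(i)}$ be the key of $\mathcal U\setminus\{u_i\}$.

*Step 1: the first $G$ coordinates.* Set $\mathbf s^{(i)}=-\mathbf s^{(i+1)}=\mathbf t$, with all other keys zero. In the first $G$ coordinates, $u_{i+1}$ receives $a_i\mathbf t$, $u_i$ receives $-a_i\mathbf t$, and the others receive zero. Hence these coordinates take every zero-sum value. It remains to produce every zero-sum value in the last coordinate while the first $G$ vanish.

*Step 2: the wasted combinations.* Set $\mathbf s^{(i)}=\kappa_i\mathbf t$ for all $i$. User $u_g$ has position $g-1$ in the groups with $i<g$, and position $g$ in those with $i>g$. With $a_0=a_n=0$, its first $G$ coordinates are

$$\big(a_{g-1}\sigma_{g-1}+a_g(1-\sigma_g)\big)\mathbf t=0,$$

by (7), $\sigma_1=1$ and $\sigma_G=0$. Let $\mathbf b_g\in\mathbb F^{\mathcal U}$ be the tuple of last coordinates when $\mathbf t$ is the $g$th unit vector. We show that $\mathbf b_1,\dots,\mathbf b_G$ span the zero-sum tuples.

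*Step 3: the middle users.* Let $\mathbf f_g$ be the tuple with $1$ at $u_g$, $-1$ at $u_{g+1}$, and zeros elsewhere. For $g\le G-2$, the $g$th symbol of $\mathbf s^{(i)}$ acts along $\mathbf f_{g+1}$ if $i\le g$, along $\mathbf f_g+\mathbf f_{g+1}$ if $i=g+1$, and along $\mathbf f_g$ otherwise. Therefore

$$\mathbf b_g=(1-\sigma_g)\mathbf f_g+\sigma_{g+1}\mathbf f_{g+1}.$$

Since $\sigma_1=1$ and $\sigma_2,\dots,\sigma_{G-1}\neq0$, the span of $\mathbf b_1,\dots,\mathbf b_{G-2}$ equals that of $\mathbf f_2,\dots,\mathbf f_{G-1}$. It consists of all zero-sum tuples vanishing at $u_1$ and $u_n$.

*Step 4: the two end users.* As $n\ge4$, $\mathbf b_{G-1}$ vanishes at $u_n$ and $\mathbf b_G$ vanishes at $u_1$. Their entries at the opposite ends are

$$\mathbf b_{G-1}(u_1)=\sum_{i=2}^{n}\kappa_i\,\gamma(\mathcal U\setminus\{u_1,u_i\}),\qquad \mathbf b_G(u_n)=\sum_{i=1}^{G}\kappa_i\,\gamma(\mathcal U\setminus\{u_i,u_n\}). \tag{8}$$

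The elements $\kappa_1,\dots,\kappa_G$ sum to zero, and their partial sums include the basis $1,\theta,\dots,\theta^{G-2}$. So every $\mathbb F_0$-linear relation among them has all coefficients equal. The same holds for $\kappa_2,\dots,\kappa_n$, because $\kappa_n=\kappa_1$.

In each sum in (8), the coefficients are the colors of all $(G-1)$-subsets of a $G$-set. By Lemma 2 they are not all equal. Both sums are therefore nonzero, and $\mathcal V_{\mathcal U}=\mathcal D_{\mathcal U}$.

The length over $\mathbb F_q$ is

$$L=(G^2-1)\lceil\log_qC_{G-1}\rceil=O(\log^{(G-1)}K).$$

By Lemma 1, the scheme is also secure for every $n>G+1$. Together with (5) for $G=2$, this gives the upper bounds in Theorems 1(2) and 2(3).

Step 1 alone, with scalar inputs and keys, is a scheme of key rate one for any $2\le G<n$. It needs only $G$ nonzero elements with sum zero, and these exist in $\mathbb F_{q^2}$. This proves Theorem 2(1).

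### D. Scheme for Small Key Rates

We prove Theorem 2(4). Put $m=\lceil2/R\rceil$, and choose an integer $t\ge G-1$ with $(G-1)/t<\epsilon$. Let $d$ be the least multiple of $t$ with $q^d\ge C_{G-1}$. For large $K$ we also have $q^{d/t}\ge C_G$.

Vandermonde vectors over $\mathbb F_{q^d}$ give a matrix $\mathbf P_c\in\mathbb F_q^{md\times d}$ for each color $c$ of $\gamma_{G-1}$, such that the columns of any $m$ of these matrices span $\mathbb F_q^{md}$. Vandermonde vectors over $\mathbb F_{q^{d/t}}$ give a matrix $\mathbf P'_c\in\mathbb F_q^{md\times d/t}$ for each color of $\gamma_G$, such that any $mt$ of them span.

Inputs lie in $\mathbb F_q^{md}$. The key of $\mathcal G=\{v_1<\dots<v_G\}$ has two parts.

1. With $(G-1)d/t$ symbols, the group joins all its members along the columns of $\mathbf P'_{\gamma_G(\mathcal G)}$.
2. With a further $\mathbf s\in\mathbb F_q^d$, user $v_1$ adds $\mathbf P_{\gamma_{G-1}(\mathcal G\setminus\{v_1\})}\mathbf s$, user $v_G$ adds $\mathbf P_{\gamma_{G-1}(\mathcal G\setminus\{v_G\})}\mathbf s$, and $v_2$ subtracts both.

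By Ramsey's theorem and Lemma 2, there is a $p$, depending only on $G$ and $m$, such that the $(G-1)$-subsets of any $p$ users carry at least $m$ colors. Put $w=\max(2p,mt)$.

The canonical Ramsey theorem [14] gives an $n_0=n_0(G,w)$ with the following property. For any coloring of the $G$-subsets of an ordered set of at least $n_0$ elements, with any number of colors, there are a subset $\mathcal J$ of size $Gw$ and a set $I\subseteq[G]$ such that two $G$-subsets of $\mathcal J$ have the same color exactly when they agree in the positions in $I$.

Let $n\ge n_0$, and apply this to $\gamma_G$ on an $n$-set $\mathcal U$. Lemma 2 gives $I\ne\emptyset$. Cut $\mathcal J$ into consecutive blocks $\mathcal J_1,\dots,\mathcal J_G$ of size $w$. Choose $i\in I$ and two other distinct positions $k,k'$, which is possible since $G\ge3$.

Take $u\in\mathcal J_k$ and $u'\in\mathcal J_{k'}$. Consider the groups that contain both and have one member in each block. Varying the member in $\mathcal J_i$ produces at least $mt$ colors, so part 1 joins $u$ and $u'$ along every vector. By transitivity, all users of $\mathcal J_k$ are joined along every vector.

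Any $u\in\mathcal U\setminus\mathcal J_k$ precedes $p$ users of $\mathcal J_k$ or follows $p$ of them. For each $(G-1)$-subset $\mathcal B$ of these $p$ users, $u$ is the first or last member of $\mathcal B\cup\{u\}$. Part 2 then joins $u$ to $\mathcal J_k$ along the columns of $\mathbf P_{\gamma_{G-1}(\mathcal B)}$. At least $m$ colors occur, so $\mathcal V_{\mathcal U}=\mathcal D_{\mathcal U}$.

The key length is $L_S=(1+(G-1)/t)d\le2d$. Deleting input coordinates preserves $\mathcal V_{\mathcal U}=\mathcal D_{\mathcal U}$, so we may keep only $L=\lceil L_S/R\rceil\le md$ of them. Since $d\log q=\log^{(G-1)}K+O(1)$, Theorem 2(4) follows.

## V. Converse

### A. Converse Proof of Example 2

Consider a linear masking scheme with $G=3$, $n=4$ and $L_S<L$. User $K$ applies an $L\times L_S$ matrix to the key of $\{j,k,K\}$. Color the pair $\{j,k\}$ by a nonzero left null vector of that matrix.

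Suppose that a triangle has a single color $\boldsymbol\lambda$. If its three users and user $K$ are the honest set, the coalition can compute $\boldsymbol\lambda N_K$, and hence $\boldsymbol\lambda W_K$. So no triangle is monochromatic. Every $C$-coloring of the pairs of $3\cdot C!$ points has a monochromatic triangle. Thus $K-1<3\cdot(q^L)!$, and $L=\Omega(\log\log K)$.

### B. General Converse Proof

#### 1) Reduction to masking schemes

Call the masks *separable* if $N_k=\sum_{\mathcal G\ni k}h^k_{\mathcal G}(S_{\mathcal G})$ for some functions $h^k_{\mathcal G}$. Linear masks are separable.

**Lemma 3.** *Every scheme takes the form (4) after each message is relabeled by a fixed bijection. If the encoders are linear, so are the masks. If $G=2$, the masks are separable.*

*Proof.* Fix all keys and all inputs except $W_k$. Another user recovers the sum, so the map $W_k\mapsto X_k$ is injective. Since $L_X=L$, it is bijective. Write $W_k=\psi_k(X_k,Z_k)$. Every combination of messages and keys then occurs.

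By (2), the function $\sum_k\psi_k(X_k,Z_k)$ depends only on $(X_{[K]},Z_u)$, for each user $u$. Every group omits some user, so this function depends on no key. With $\phi_k(x)=\psi_k(x,0)$, we obtain the identity

$$\sum_k\big[\phi_k(X_k)-\psi_k(X_k,Z_k)\big]=0 .$$

Only the $k$th term involves $X_k$, so that term does not depend on $X_k$. Call it $N_k(Z_k)$. Then $\phi_k(X_k)=W_k+N_k$, which is (4). Each step preserves linearity.

Let $G=2$. Changing $S_{\{i,j\}}$ changes $N_i$ and $N_j$ by opposite amounts. Users $i$ and $j$ share no other key, so this amount depends only on the old and new values of $S_{\{i,j\}}$. Changing the keys one at a time from zero shows that $N_i$ is separable. ∎

#### 2) Proof of the iterated-logarithm bound

Let $\mathsf R_r(p;C)$ be the least $M$ such that every $C$-coloring of $\binom{[M]}r$ has a monochromatic $p$-set. For fixed $r$ and $p$, Erdős and Rado [15] proved that

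$$\log^{(r-1)}\mathsf R_r(p;C)=O(C\log C)\qquad\text{as }C\to\infty. \tag{9}$$

**Lemma 4.** *A secure scheme with separable masks and $L_S<L$ satisfies $K-1<\mathsf R_{G-1}(n-1;q^{L_S+1})$.*

*Proof.* For $\mathcal B\in\binom{[K-1]}{G-1}$, let $Y_{\mathcal B}$ be the first $L_S+1$ coordinates of $h^K_{\mathcal B\cup\{K\}}(S_{\mathcal B\cup\{K\}})$. It takes at most $q^{L_S}$ values, so it is not uniform. Hence some nontrivial additive character $\chi$ of $\mathbb F_q^{L_S+1}$ has $\mathbb E\,\chi(Y_{\mathcal B})\ne0$. Color $\mathcal B$ by one such character.

Suppose that an $(n-1)$-set $\mathcal P$ is monochromatic with color $\chi$. Fix the keys not inside $\mathcal P\cup\{K\}$. By independence, the mean of $\chi$ on the first $L_S+1$ coordinates of $N_K$ has modulus

$$\prod_{\mathcal B\in\binom{\mathcal P}{G-1}}|\mathbb E\,\chi(Y_{\mathcal B})|\neq0 .$$

So $N_K$ is not uniform, contrary to Lemma 1. ∎

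Lemma 4 and (9) give $L_S\log q\ge(1-o(1))\log^{(G-1)}K$. Since $L\ge L_S/R$, Lemma 3 now yields (6) for linear schemes, and for all schemes when $G=2$. As $R^*<1$ for $G<n$, this completes Theorem 2, Theorem 1(2), and the case $G=2$ of Theorems 1(1) and 3.

#### 3) Proof of the logarithmic bound at capacity

The next lemma completes Theorem 1(1).

**Lemma 5.** *If $3\le G\le n-2$, every scheme with $L_S\le R^*L$ satisfies $q^{(n-3)L}\ge K-n+2$.*

*Proof.* Put the scheme in the form (4). Fix an $n$-set $\mathcal U$ and the keys not inside it. By Lemma 1, the keys inside $\mathcal U$ produce $q^{(n-1)L}$ values of $N_{\mathcal U}$. These keys have at most that many values themselves. Hence $L_S=R^*L$, and the map from the keys inside $\mathcal U$ to $N_{\mathcal U}$ is injective.

Fix a set $\mathcal A$ of $n-2$ users. For $j\notin\mathcal A$, let $Y_j$ be the tuple of keys $S_{\mathcal B\cup\{j\}}$ with $\mathcal B\in\binom{\mathcal A}{G-1}$. Its length is

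$$\binom{n-2}{G-1}R^*L=\frac{G(n-G)}{n}L>L, \tag{10}$$

because $(G-1)(n-G-1)>1$. Set every key that belongs to no $Y_j$ to zero. Then $N_j$ is a function of $Y_j$ alone. By (10), there are values $y_j\ne y'_j$ that give the same $N_j$.

For each $j\notin\mathcal A$, consider the key assignment with $Y_j=y_j'$ and $Y_k=y_k$ for all other $k\notin\mathcal A$. These $K-n+2$ assignments give the same masks outside $\mathcal A$. Their tuples $N_{\mathcal A}$ therefore have a common sum, and lie in a set of size $q^{(n-3)L}$.

The assignments for $j\ne j'$ are distinct, and they differ only in keys inside $\mathcal A\cup\{j,j'\}$. By injectivity, their tuples $N_{\mathcal A}$ are distinct. ∎

**Remark 1 (Rates slightly above capacity).** For linear schemes, a power of $\log K$ remains necessary near capacity. Let $3\le G\le n-2$ and $b=\binom{n-2}{G-1}$. If $K-n+2>q^{(n-2)bLL_S}$, then two tuples $Y_j,Y_{j'}$ act on $\mathcal A$ through the same matrix. The differences of their corresponding columns are zero-sum tuples supported on $\{j,j'\}$, and span at most $L$ dimensions. Lemma 1 then forces

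$$(n-1)L\le\Big(\binom nG-b\Big)L_S+L .$$

Hence $L_{\rm lin}(K,R)=\Omega(\sqrt{\log K})$ whenever $R^*\le R<(n-2)/\big(\binom nG-b\big)$. This interval is nonempty by (10).

#### 4) Proof of Theorem 3 for $G=3$

The masks need not be separable now, so the product in Lemma 4 is unavailable. We recover a product form in the limit, using the following known fact. A *density matrix* is a positive semidefinite complex matrix of trace one.

**Fact.** *Let $\omega_m$, $m\ge1$, be density matrices on $(\mathbb C^D)^{\otimes m}$ such that tracing out any one factor of $\omega_{m+1}$ gives $\omega_m$. Then there is a probability measure $\mu$ on the $D\times D$ density matrices with $\omega_m=\int\pi^{\otimes m}\,d\mu(\pi)$ for all $m$.*

Indeed, an informationally complete measurement of each factor gives a random sequence whose subsequences all have the same law. This sequence is exchangeable by Ryll-Nardzewski's theorem [19]. So each $\omega_m$ is permutation invariant, and the quantum de Finetti theorem [20] gives the representation.

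Suppose, for a contradiction, that one pair $L_S<L$ admits schemes for infinitely many $K$. Put $Q=q^{L_S}$ and $s_{jk}=s_{kj}=S_{\{j,k,K\}}$. In the identity $N_K=-\sum_{j<K}N_j$, set the keys not held by user $K$ to zero. This leaves $N_K$ unchanged, and gives

$$N_K=\sum_{j<K}f_j\big((s_{jk})_{k\in[K-1]\setminus\{j\}}\big)$$

for some functions $f_j$.

*Step 1: density matrices.* Let $\chi$ be an additive character of $\mathbb F_q^L$, and let $\mathcal F\subseteq[K-1]\setminus\{j\}$. For values $x,y$ of $(s_{jk})_{k\in\mathcal F}$, define

$$\rho^j_{\mathcal F}(x,y)=Q^{-|\mathcal F|}\,\mathbb E_z\,\chi\big(f_j(x,z)-f_j(y,z)\big),$$

where $z$ is uniform over the other arguments of $f_j$. This is a density matrix with one factor $\mathbb C^Q$ for each $k\in\mathcal F$, in increasing order. Tracing out factor $k$ gives $\rho^j_{\mathcal F\setminus\{k\}}$.

Let $\chi$ be nontrivial and $\mathcal P\in\binom{[K-1]}{n-1}$. Write $s=(s_{jk})_{\{j,k\}\subseteq\mathcal P}$. For $j\in\mathcal P$, let $s_j$ be the arguments of $f_j$ that belong to $s$, and let $z_j$ be the rest. The functions $f_k$ with $k\notin\mathcal P$ do not involve $s$. Lemma 1 for $\mathcal P\cup\{K\}$ therefore gives

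$$\sum_s\prod_{j\in\mathcal P}\chi\big(f_j(s_j,z_j)\big)=0$$

for all values of the $z_j$. The $z_j$ are disjoint collections of keys, so they are independent. Taking the squared modulus and averaging over them gives

$$\sum_{s,s'}\prod_{j\in\mathcal P}\rho^j_{\mathcal P\setminus\{j\}}(s_j,s'_j)=0. \tag{11}$$

*Step 2: a homogeneous limit.* Given $m$, color each subset of $[K-1]$ of size at most $m$ by the ordered list of matrices $\rho^j_{\mathcal F}$ for which $\mathcal F\cup\{j\}$ is that subset. Include all characters, and round the entries to precision $1/m$. The number of colors does not depend on $K$. For large $K$, Ramsey's theorem gives $m$ users among whom the color depends only on the size of the subset.

Let $m\to\infty$ along a diagonal subsequence. For each $\chi$, the matrices $\rho^j_{\mathcal F}$ on these users converge to limits $\rho_{a,b}$, where $a$ and $b$ count the elements of $\mathcal F$ below and above $j$. The limits satisfy (11). Tracing out any lower factor of $\rho_{a,b}$ gives $\rho_{a-1,b}$, and tracing out any upper factor gives $\rho_{a,b-1}$.

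*Step 3: product form.* In $\rho_{m,m}$, pair the $i$th lower factor with the $i$th upper factor, and apply the Fact with $D=Q^2$. Let $\pi^-$ and $\pi^+$ be the lower and upper marginals of $\pi$. Keeping the lower factors of $a$ pairs and the upper factors of $b$ other pairs gives

$$\rho_{a,b}=\int(\pi^-)^{\otimes a}\otimes(\pi^+)^{\otimes b}\,d\mu(\pi).$$

Write $\langle A,B\rangle=\sum_{x,y}A(x,y)B(x,y)=\operatorname{tr}(AB^{\mathsf T})$. This is symmetric, and nonnegative on density matrices. For nontrivial $\chi$, equation (11) becomes

$$\int\prod_{1\le j<k\le n-1}\langle\pi_j^+,\pi_k^-\rangle\;d\mu(\pi_1)\cdots d\mu(\pi_{n-1})=0 .$$

The integrand is continuous and nonnegative, so it vanishes on the support of the product measure. That support contains $(\pi,\dots,\pi)$ for each $\pi$ in the support of $\mu$. Hence $\langle\pi^+,\pi^-\rangle=0$ on the support of $\mu$, and

$$\sum_{x,y}\rho_{1,1}\big((x,x),(y,y)\big)=0\qquad\text{for every nontrivial }\chi. \tag{12}$$

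*Step 4: contradiction.* In each finite scheme, and for all $k<j<k'$, orthogonality of characters gives

$$\sum_\chi\sum_{x,y}\rho^j_{\{k,k'\}}\big((x,x),(y,y)\big)=\frac{q^L}{Q^2}\,\mathbb E_z\,\big|\{(x,y):f_j(x,x,z)=f_j(y,y,z)\}\big|\ \ge\ \frac{q^L}{Q}\ \ge\ 2 .$$

The trivial character contributes exactly $1$. The nontrivial characters therefore contribute at least $1$, and this persists in the limit. That contradicts (12). ∎

## VI. Conclusion

The capacity of DSA with groupwise keys depends only on the group size and the number $n$ of honest users, but the block length also depends on the population. For fixed $n$, the shortest capacity-achieving scheme has length $\Theta(\log K)$ when $G\le n-2$, and one symbol when $G=n$. When $G=n-1$, the shortest linear one has length $\Theta(\log^{(G-1)}K)$. Every linear scheme whose keys are shorter than its inputs needs at least this iterated logarithm.

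Two questions remain open. First, we have not proved the iterated-logarithm bound for nonseparable masks with $G\ge3$. For $G=n-1=3$ we show only that their length is unbounded, and for $G=n-1\ge4$ we have not excluded bounded length. Second, for fixed $3\le G\le n-2$, the order of the best linear block length is in general undetermined at rates strictly between $R^*$ and $G/(G+1)$. Just above $R^*$, it lies between $\sqrt{\log K}$ and $\log K$.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[2] K. Bonawitz *et al.*, "Practical secure aggregation for privacy-preserving machine learning," in *Proc. ACM CCS*, 2017.

[3] Y. Zhao and H. Sun, "Secure summation: Capacity region, groupwise key, and feasibility," arXiv:2205.08458, 2022.

[4] X. Zhang, Z. Li, S. Li, K. Wan, D. W. K. Ng, and G. Caire, "Information-theoretic decentralized secure aggregation with passive collusion resilience," arXiv:2508.00596, 2025.

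[5] K. Wan, X. Yao, H. Sun, M. Ji, and G. Caire, "On the information theoretic secure aggregation with uncoded groupwise keys," arXiv:2204.11364, 2022.

[6] M. Lu, Z. Li, H. Chen, and M. Xie, "On the capacity of hierarchical secure aggregation with groupwise keys," arXiv:2604.26344, 2026.

[7] H. Sun, "The capacity of interactive secure summation," arXiv:2610.29954, 2026.

[8] Z. Li, X. Zhang, Y. Zhao, H. Chen, J. Fan, and G. Caire, "The capacity of collusion-resilient decentralized secure aggregation with groupwise keys," arXiv:2511.14444, 2025.

[9] L. Yi, J. Zhu, K. Wan, and X. Tang, "The capacity of information-theoretic secure aggregation in federated learning," arXiv:2606.07277, 2026.

[10] I. Cascudo, R. Cramer, and C. Xing, "Bounds on the threshold gap in secret sharing and its applications," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[11] A. Bogdanov, S. Guo, and I. Komargodski, "Threshold secret sharing requires a linear-size alphabet," *Theory of Computing*, vol. 16, 2020.

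[12] B. Chor, O. Goldreich, J. Håstad, J. Friedman, S. Rudich, and R. Smolensky, "The bit extraction problem or $t$-resilient functions," in *Proc. IEEE FOCS*, 1985.

[13] J. Friedman, "On the bit extraction problem," in *Proc. IEEE FOCS*, 1992.

[14] P. Erdős and R. Rado, "A combinatorial theorem," *J. London Math. Soc.*, vol. 25, 1950.

[15] P. Erdős and R. Rado, "Combinatorial theorems on classifications of subsets of a given set," *Proc. London Math. Soc.* (3), vol. 2, 1952.

[16] P. Erdős and A. Hajnal, "On chromatic number of infinite graphs," in *Theory of Graphs (Proc. Colloq., Tihany, 1966)*, 1968.

[17] R. Cole and U. Vishkin, "Deterministic coin tossing with applications to optimal parallel list ranking," *Inf. Control*, vol. 70, 1986.

[18] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Comput.*, vol. 21, 1992.

[19] C. Ryll-Nardzewski, "On stationary sequences of random variables and the de Finetti's equivalence," *Colloq. Math.*, vol. 4, 1957.

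[20] R. L. Hudson and G. R. Moody, "Locally normal symmetric states and an analogue of de Finetti's theorem," *Z. Wahrsch. Verw. Gebiete*, vol. 33, 1976.
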